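# A Hanson–Wright inequality for sums with data-dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a concentration inequality for a weighted sum of independent, bounded, centered variables in which each weight is an arbitrary function of all the other observations. The sub-Gaussian part of the tail is governed by the Euclidean lengths of the columns of the finite-difference matrix of the weights. The sub-exponential part is governed by the operator norm of this signed matrix. The constants are absolute, and no second differences of the weights enter. For linear weights, the result is the Hanson–Wright inequality. A moment version for arbitrary independent data contains the logarithm-free bound for uniformly stable algorithms, and it can improve on every bound based on entrywise sensitivities by a power of the dimension. We apply the inequality to weights computed from a ridge estimator.

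**Keywords:** dependent weights; Hanson–Wright inequality; multiplier processes; algorithmic stability; entropy dissipation

**Mathematics Subject Classification:** 60E15, 62J07, 68Q32

## 1. Introduction

In non-asymptotic statistics, one sample often serves both to build an estimator and to evaluate it. Scores, covariance penalties and cross-validation errors then lead to sums $\sum_i w_iY_i$ whose weights depend on the whole noise vector $Y=(Y_1,\dots,Y_n)$. Hoeffding's inequality covers fixed weights, and martingale inequalities cover weights that depend only on earlier observations. Weights produced by an estimator are of neither kind.

There is a classical answer when the dependence is linear. Below, $|\cdot|$ is the Euclidean norm and $C,c>0$ are absolute constants that may change from line to line.

**Lemma 1.** *[Hanson–Wright inequality [9, 15]] Let $Y_1,\dots,Y_n$ be independent and centered with $|Y_i|\le1$, and let the matrix $A$ have zero diagonal. For $p\ge2$,*

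$$\Big\|\sum_{i=1}^n(AY)_iY_i\Big\|_p\le C\big(\sqrt p\,\|A\|_{\rm HS}+p\,\|A\|_{\rm op}\big).\tag{1.1}$$

Zhang and Huang [17] raised the problem of treating weights $w_i(\hat\theta)$ that share a regularized estimator $\hat\theta$. Such weights fall outside the usual theory of multiplier processes [11], whose summands are independent. They pass to a supremum over the parameter set, while noting that this is usually more than is required. Some regularity of the weights is indispensable. A bounded $\hat\theta$ can encode $n$ random signs, so that $w_i(\hat\theta)=Y_i$ and the sum equals $n$. In [17], regularity enters through the linear representation (3.5) of that paper.

Algorithmic stability avoids the supremum. Let $Z_1,\dots,Z_n$ be independent. Suppose that $\mathrm E[g_i(Z)\mid Z_{-i}]=0$, that $|\mathrm E[g_i(Z)\mid Z_i]|\le M$, and that changing $Z_j$, $j\ne i$, changes $g_i$ by at most $\beta$. After the work of Feldman and Vondrák [8] and of Bousquet, Klochkov and Zhivotovskiy [5], Nguyen-Cung and Nguyen [12] proved

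$$\Big\|\sum_{i=1}^ng_i(Z)\Big\|_p\le C\big(M\sqrt{pn}+pn\beta\big).\tag{1.2}$$

They later replaced $n\beta$ by the Hilbert–Schmidt norm of a matrix of entrywise sensitivities [13]. These hypotheses ignore the signs of the interactions, so they cannot give (1.1) even for linear weights.

Higher-order concentration inequalities [1, 3] require bounds on second derivatives or differences of the sum, and these involve second differences of the weights. For Gaussian noise, first derivatives suffice. The change of variables $y\mapsto y-sw(y)$ gives an exponential identity with a Carleman–Fredholm determinant [14, 16]; see also [2] for the variance and [7] for sharp Meyer-type inequalities. This change of variables is unavailable for discrete data.

We show that (1.1) extends to nonlinear weights under conditions on first differences alone. Section two states the results and gives applications, section three contains the proofs, and section four concludes.

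## 2. Concentration for dependent summations

### 2.1. Main results

Let $\mathcal Y=\prod_i\mathcal Y_i\subset[-1,1]^n$, and let $w:\mathcal Y\to\mathbb R^n$ be measurable. For $y,y'\in\mathcal Y$, let $\nabla w(y,y')$ be the $n\times n$ matrix whose $j$th column is

$$w(y)-w(y_1,\dots,y_{j-1},y_j',y_{j+1},\dots,y_n).$$

**Theorem 1.** *[Hanson–Wright inequality for dependent weights] Let $Y\in\mathcal Y$ have independent centered coordinates, and suppose that $w_i(y)$ does not depend on $y_i$. Assume that, for all $y,y'$,*

*(i) $\|\nabla w(y,y')\|_{\rm op}\le\Lambda$;*

*(ii) the $j$th column of $\nabla w(y,y')$ has Euclidean norm at most $c_j$.*

*Put $H=(\sum_jc_j^2)^{1/2}$. Then, for $p\ge2$,*

$$\Big\|\sum_{i=1}^nw_i(Y)Y_i\Big\|_p\le C\Big[\sqrt p\,\big(|\mathrm Ew(Y)|+H\big)+p\Lambda\Big].\tag{2.1}$$

*In particular, with probability at least $1-\delta$,*

$$\Big|\sum_{i=1}^nw_i(Y)Y_i\Big|\le C\Big[\big(|\mathrm Ew(Y)|+H\big)\sqrt{\log(2/\delta)}+\Lambda\log(2/\delta)\Big].\tag{2.2}$$

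*If (ii) is replaced by $\|\nabla w(y,y')\|_{\rm HS}\le H_0$, both bounds hold with $(H,\Lambda)$ replaced by $(H_0,\Lambda\sqrt{\log(2n)})$.*

Up to constants, fixed weights give Hoeffding's inequality and $w(y)=Ay$ gives Lemma 1. Neither of the last two terms in (2.1) can be improved. To see this, take random signs and $2\le p\le n$. If $w$ exchanges the coordinates in pairs, then $\Lambda=2$, $H=2\sqrt n$, and the left side has order $\sqrt{pn}$. If $w_i=n^{-1}\sum_{j\ne i}y_j$, then $\Lambda,H\le2$ and the left side has order $p$.

The next result allows arbitrary data and summands. For a function $h$ on $\{-1,1\}^n$, write

$$D_jh=\tfrac12\big(h|_{x_j=1}-h|_{x_j=-1}\big).$$

For $F:\{-1,1\}^n\to\mathbb R^n$, put $J=(D_jF_i)_{i,j}$ and

$$\Lambda=\max_x\|J(x)\|_{\rm op},\quad H_0=\max_x\|J(x)\|_{\rm HS},\quad c_j=\max_x|D_jF(x)|,\quad H^2=\sum_jc_j^2.\tag{2.3}$$

Thus $c_j\le\Lambda\le H_0\le H$.

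Let $Z$ have independent coordinates in arbitrary measurable spaces, and let $Z'$ be an independent copy. For $x\in\{-1,1\}^n$, define $Z^x_j=Z_j$ if $x_j=1$ and $Z_j^x=Z_j'$ otherwise.

**Theorem 2.** *[Moment inequality for dependent summations] Let $g_1(Z),\dots,g_n(Z)$ be integrable with $\mathrm E[g_i(Z)\mid Z_{-i}]=0$. Put $F_i(x)=D_i[g_i(Z^x)]$ and $V=|F(1,\dots,1)|$, and define the random variables $\Lambda,H_0,H$ by (2.3). For $p\ge2$,*

$$\Big\|\sum_{i=1}^ng_i(Z)\Big\|_p\le C\big(\sqrt p\,\|V\|_p+\sqrt p\,\|H\|_p+p\,\|\Lambda\|_p\big).\tag{2.4}$$

*The same holds with $(H,\Lambda)$ replaced by $(H_0,\Lambda\sqrt{\log(2n)})$.*

No boundedness is assumed here, so count responses are allowed. Weights that also depend on their own observation are covered by taking $g_i=w_iY_i-\mathrm E[w_iY_i\mid Y_{-i}]$. The subtracted terms form the covariance penalty.

### 2.2. Applications: Regularized estimators and stable algorithms

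**Corollary 1.** *[Nonlinear functions of a linear smoother] Let $Y$ be as in Theorem 1. Let $A$ have zero diagonal, and let $\kappa$ be the largest squared Euclidean norm of a row or column of $A$. Suppose that $\varphi_i(0)=0$, $|\varphi_i'|\le1$ and $|\varphi_i''|\le b$. For $p\ge2$,*

$$\Big\|\sum_{i=1}^n\varphi_i\big((AY)_i\big)Y_i\Big\|_p\le C\Big[\sqrt p\,\|A\|_{\rm HS}+p\big(\|A\|_{\rm op}+b\kappa\big)\Big].\tag{2.5}$$

Consider ridge regression with fixed covariates $\boldsymbol X_i$, noise $Y$ and hat matrix $\Pi$. Let $d=\operatorname{tr}\Pi$ be the effective dimension. Let $\hat{\boldsymbol\beta}^{(i)}$ be the estimator computed with the $i$th response set to zero. Then

$$\boldsymbol X_i^\top\hat{\boldsymbol\beta}^{(i)}=m_i+(AY)_i,$$

where $m_i$ is deterministic and $A$ is the off-diagonal part of $\Pi$. Here $\|A\|_{\rm op}\le1$, $\kappa\le1$ and $\|A\|_{\rm HS}^2\le d$.

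Take $\varphi(z)=\theta/(\theta+e^z)$, the factor in the negative binomial weights of [17]. By (2.5), with probability at least $1-\delta$,

$$\Big|\frac1n\sum_{i=1}^n\big[\varphi(\boldsymbol X_i^\top\hat{\boldsymbol\beta}^{(i)})-\varphi(m_i)\big]Y_i\Big|\le C\,\frac{\sqrt{d\log(2/\delta)}+\log(2/\delta)}{n}.$$

This bounds the whole cost of estimating the weights, whatever the number of covariates.

Theorem 2 also contains (1.2). Under its hypotheses, $|J_{ij}|\le\beta/2$, so $\Lambda\le H\le n\beta/2$. McDiarmid's inequality, applied conditionally on $Z_i$, gives

$$\|V\|_p\le\sqrt n\max_i\|g_i\|_p\le\sqrt n\,(M+C\beta\sqrt{np}).$$

The gain from keeping the signs can be polynomial. Let $n=dm$, let $\mathsf H_d$ be a Hadamard matrix, and let $A$ be the off-diagonal part of $d^{-1/2}\mathsf H_d\otimes m^{-1}\mathbf 1\mathbf 1^\top$. For $b\le n/d$, (2.5) gives $C(\sqrt{pd}+p)$. The corresponding entrywise sensitivity bounds are $2\sqrt d/n$. They are shared by the weights $(\sqrt d/n)\sum_{j\ne i}y_j$, whose sum for random signs has $L_p$-norm of order $p\sqrt d$ when $p\le n$. Hence any inequality that uses only those bounds, or only a Hilbert–Schmidt bound, loses a factor of order $\sqrt{\min(p,d)}$.

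### 2.3. A Bernstein-type inequality on the discrete cube

Both theorems follow from an inequality for uniformly distributed signs.

**Theorem 3.** *[Exponential moments of a discrete divergence] Let $F:\{-1,1\}^n\to\mathbb R^n$ satisfy $D_iF_i=0$ for all $i$, and put $S(x)=\sum_ix_iF_i(x)$. Then*

$$\log\mathrm Ee^{sS}\le Cs^2\big(|\mathrm EF|^2+H^2\big)\qquad\text{whenever }|s|\Lambda\le c.\tag{2.6}$$

*The same holds with $(H,\Lambda)$ replaced by $(H_0,\Lambda\sqrt{\log(2n)})$.*

The proof compares consecutive scales of the heat flow. The entropy of a tilted measure is shared among all scales. The main difficulty is to show that the energy of $J$ is also shared among them under the tilted measure, where different scales are no longer orthogonal.

## 3. Theoretical proofs

We write $a\lesssim b$ for $a\le Cb$.

### 3.1. Proofs of main results

**Proof of Theorem 2:** We use the two-copy randomization of [12]. By the centering assumption,

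$$\sum_ig_i(Z)=2\,\mathrm E\Big[\sum_iF_i(1,\dots,1)\,\Big|\,Z\Big].$$

Exchanging $Z_j$ and $Z_j'$ whenever $x_j=-1$ shows that the laws of $\sum_ix_iF_i(x)$ and of $|F(x)|$ do not depend on $x$. Take $x$ uniform and independent of $(Z,Z')$. Jensen's inequality gives

$$\Big\|\sum_ig_i(Z)\Big\|_p\le2\Big\|\sum_ix_iF_i(x)\Big\|_p,\qquad\big\||\mathrm E_xF|\big\|_p\le\|V\|_p.$$

Given $(Z,Z')$, Theorem 3 applies because $D_iD_i=0$. By Chernoff's bound and integration of the tail, the conditional $L_p$-norm of $\sum_ix_iF_i$ is at most $C[\sqrt p(|\mathrm E_xF|+H)+p\Lambda]$. Taking the $L_p$-norm in $(Z,Z')$ proves (2.4). The second assertion follows in the same way. ∎

**Proof of Theorem 1:** Apply Theorem 2 to $g_i=w_i(Y)Y_i$. With $d_i=(Y_i-Y_i')/2\in[-1,1]$,

$$F_i(x)=d_iw_i(Y^x),\qquad J(x)=\tfrac12\operatorname{diag}(d)\,\nabla w(Y^x,Y^{-x})\operatorname{diag}(x).$$

So the parameters (2.3) are bounded by those of Theorem 1, and $V\le\xi:=|w(Y)|$. The Efron–Stein inequality gives $\mathrm E\xi\le|\mathrm Ew|+H_0$, where under (ii) we may take $H_0=H$.

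Let $\xi_j'$ be the value of $\xi$ after $Y_j$ is replaced by $Y_j'$. Choose a unit vector $e$ with $\langle e,w(Y)\rangle=\xi$. Then

$$\sum_j(\xi-\xi_j')_+^2\le|\nabla w(Y,Y')^\top e|^2\le\Lambda^2.$$

By [4, Theorem 1], a function of independent variables with this property satisfies $\|(\xi-\mathrm E\xi)_+\|_p\lesssim\sqrt p\,\Lambda$. This proves (2.1) and its variant. Markov's inequality with $p=\max\{2,\log(1/\delta)\}$ gives (2.2). ∎

**Proof of Corollary 1:** The $(i,j)$ entry of $\nabla w(y,y')$ equals

$$\varphi_i'\big((Ay)_i\big)a_{ij}(y_j-y_j')+r_{ij},\qquad|r_{ij}|\le2ba_{ij}^2.$$

The Schur test gives $\|(r_{ij})\|_{\rm op}\le2b\kappa$, so we may take $\Lambda=2\|A\|_{\rm op}+2b\kappa$. Since $\varphi_i$ is 1-Lipschitz, we may take $c_j=2|Ae_j|$. Finally, $|\mathrm Ew|^2\le\mathrm E|AY|^2\le\|A\|_{\rm HS}^2$. ∎

**Notation on the cube.** From now on, $\mathrm E$ is the uniform average. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean structure on arrays, so $|J|=\|J\|_{\rm HS}$. Let $\mathrm E_j$ average over $x_j$, so that $h=\mathrm E_jh+x_jD_jh$. Put

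$$L=\sum_jx_jD_j,\qquad P_t=e^{-tL},\qquad D_u=\sum_ju_jD_j,\qquad\operatorname{Lip}(G)=\max_x\max_{|u|=1}|D_uG(x)|.$$

The operators $P_t$ are symmetric Markov operators, and

$$D_jP_t=e^{-t}P_tD_j,\quad\mathrm E[gLh]=\mathrm E\langle Dg,Dh\rangle,\quad L(gh)=gLh+hLg-2\langle Dg,Dh\rangle.\tag{3.1}$$

The matrix $D^2h=(D_jD_kh)_{j,k}$ has zero diagonal.

Fix $F$ as in Theorem 3. We may assume $\Lambda>0$, since otherwise $F$ is constant. Fix also $f>0$ with $\mathrm Ef=1$, and put

$$K=\mathrm E[f\log f],\quad f_t=P_tf,\quad J_t=P_tJ,\quad N(t)=\mathrm E[f_t|DJ_t|^2],\quad\mathcal N=\int_0^\infty N(t)\,dt.$$

Integrals without limits are taken over $t\in(0,\infty)$. Since the cube is finite, all discrete derivatives along the flow decay exponentially. In particular, $\mathcal N<\infty$.

**Proposition 1.** *[Reduction to an energy]* $\;|\mathrm E[fS]|\lesssim\big(|\mathrm EF|+H_0+\sqrt{\mathcal N}\big)\sqrt K+\Lambda K$.

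**Proposition 2.** *[Energy under a change of measure]*

*(a)* $\mathcal N\lesssim H^2+\Lambda^2K$;

*(b)* $\mathcal N\lesssim H_0^2+\Lambda^2K\log(2n)$.

These propositions are proved in sections 3.2 and 3.3.

**Proof of Theorem 3:** Take $f=e^{sS}/\mathrm Ee^{sS}$. Propositions 1 and 2(a) give

$$\log\mathrm Ee^{sS}=s\,\mathrm E[fS]-K\le C|s|(|\mathrm EF|+H)\sqrt K+(C|s|\Lambda-1)K.$$

When $C|s|\Lambda\le1/2$, maximizing over $K\ge0$ proves (2.6). The second assertion uses Proposition 2(b) instead. ∎

### 3.2. Some lemmas

For $\boldsymbol s\in[0,\infty)^n$, let $T_{\boldsymbol s}=\exp(-\sum_js_jx_jD_j)$. Part (a) below is the standard reverse Poincaré inequality; compare the gradient formula in [10]. Part (b) uses an interpolation argument of Landau–Kolmogorov type.

**Lemma 2.** *[Smoothing] Let $G$ take values in a Euclidean space.*

*(a) Pointwise, $\sum_j(e^{2s_j}-1)|D_jT_{\boldsymbol s}G|^2\le T_{\boldsymbol s}|G|^2$.*

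*(b) If $|G|\le a$ and $\operatorname{Lip}(G)\le\ell$, then $\big|D|G|^2\big|\le10a\ell$.*

**Proof:** (a) We have $T_{\boldsymbol s}G(x)=\mathrm E_yG(y)$, where the $y_j$ are independent signs with means $e^{-s_j}x_j$. For $s_j>0$, the standardized variables $y_j$ are orthonormal. The corresponding coefficients of $G(y)$ are

$$(1-e^{-2s_j})^{1/2}\,T_{\boldsymbol s}D_jG(x)=(e^{2s_j}-1)^{1/2}D_jT_{\boldsymbol s}G(x).$$

Bessel's inequality proves the claim.

(b) Let $v$ be a unit vector with nonnegative entries, and put $L_v=\sum_jv_jx_jD_j$. Then $|L_vG|\le\ell$ and $G=T_{sv}G+\int_0^sT_{rv}L_vG\,dr$. By (a),

$$\Big(\sum_jv_j|D_jG|^2\Big)^{1/2}\le\frac a{\sqrt{2s}}+\ell\sqrt{2s}.$$

Optimizing in $s$ and $v$ gives $(\sum_j|D_jG|^4)^{1/2}\le4a\ell$. Now use

$$D_j|G|^2=2\langle G,D_jG\rangle-2x_j|D_jG|^2.$$

The two terms have Euclidean norms in $j$ at most $2a\ell$ and $8a\ell$. ∎

Since $D_uJ_t=DP_tD_uF$ and $|D_uF|\le\Lambda|u|$, Lemma 2(a) and the trivial bound on each $D_j$ give

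$$\operatorname{Lip}(J_t)^2\le\Lambda^2\min\{n,(e^{2t}-1)^{-1}\}.\tag{3.2}$$

Put

$$\psi=\sqrt{f_t},\qquad q_j=(D_j\psi)^2,\qquad I_j(t)=\mathrm Eq_j,\qquad I=\sum_jI_j.$$

Then $q_j\le\frac12\mathrm E_jf_t$ and $D_jf_t=2\psi D_j\psi-2x_jq_j$. If $h$ does not depend on $x_j$, it follows that

$$\mathrm E[hD_jf_t]=2\,\mathrm E[h\psi D_j\psi],\qquad\mathrm E[hx_j\psi D_j\psi]=\mathrm E[hq_j].\tag{3.3}$$

When a pair $j\ne k$ is fixed, we expand any function as

$$h=h^0+x_jh^j+x_kh^k+x_jx_kh^{jk},$$

with coefficients that do not depend on $x_j,x_k$. Define

$$\gamma_{jk}=\psi^{jk}-\frac{\psi^j\psi^k}{\psi^0},\qquad R_j(t)=\sum_{k\ne j}\mathrm E\gamma_{jk}^2,\qquad R=\sum_jR_j.$$

We have $D_jD_kf_t=2\psi^0\gamma_{jk}+4\psi^j\psi^k$. Also $D_j\psi=\psi^j+x_k\psi^{jk}$, so $D_kq_j=2\psi^j\psi^{jk}$. Averaging over $x_j,x_k$ therefore gives, for every real function $h$,

$$\begin{aligned}
\mathrm E[hD_jD_kf_t]=\mathrm E\big[&(2\psi\gamma_{jk}+4D_j\psi D_k\psi)h-2(\gamma_{jk}\psi^j+D_kq_j)h^j\\
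&-2(\gamma_{jk}\psi^k+D_jq_k)h^k-\big(2\gamma_{jk}\psi^{jk}+4(\psi^{jk})^2\big)h^{jk}\big].
\end{aligned}\tag{3.4}$$

The next lemma is a Bakry–Émery computation; see [6] for the method in discrete spaces.

**Lemma 3.** *[Entropy dissipation] The function $\varepsilon_j=-(\partial_t+L)q_j$ is nonnegative, and*

$$\int I\le\frac K4,\qquad\int\mathrm E\varepsilon_j\le\frac12,\qquad\int R_j\le1,\qquad\int(e^{2t}-1)R\le K.$$

**Proof:** The first bound follows from

$$-\frac d{dt}\mathrm E[f_t\log f_t]=\mathrm E\langle Df_t,D\log f_t\rangle\ge4I.$$

Let $\tilde\psi$ be $\psi$ with the sign of $x_j$ reversed, so that $2q_j=\mathrm E_jf_t-\psi\tilde\psi$. By (3.1), $(\partial_t+L)\psi=|D\psi|^2/\psi$, and likewise for $\tilde\psi$. Hence

$$2\varepsilon_j=\sum_k\frac{(\tilde\psi D_k\psi-\psi D_k\tilde\psi)^2}{\psi\tilde\psi}.$$

The term $k=j$ equals $(\psi+\tilde\psi)^2q_j/(\psi\tilde\psi)\ge4q_j$. For $k\ne j$, the numerator is $4(\psi^0\gamma_{jk})^2$ and $\psi\tilde\psi\le4(\psi^0)^2$. Thus

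$$-I_j'=\mathrm E\varepsilon_j\ge2I_j+\tfrac12R_j.$$

Since $I_j(0)\le1/2$, the second and third bounds follow. Finally, $R\le-2(I'+2I)$, and integration by parts gives $\int(e^{2t}-1)R\le4\int I$. ∎

**Lemma 4.** *[Energy of a bounded function] If $|G|\le a$ and $0<t_0\le\infty$, then*

$$\int_0^{t_0}\mathrm E[f_t|DP_tG|^2]\,dt\le\frac{a^2}2+20a\int_0^{t_0}\operatorname{Lip}(P_tG)\sqrt{I(t)}\,dt.$$

**Proof:** By (3.1),

$$-\frac d{dt}\mathrm E[f_t|P_tG|^2]=2\,\mathrm E[f_t|DP_tG|^2]+2\,\mathrm E\langle Df_t,D|P_tG|^2\rangle.\tag{3.5}$$

By (3.3) and Lemma 2(b), the last expectation has absolute value at most $20a\operatorname{Lip}(P_tG)\sqrt I$. Integrate in $t$. ∎

**Proof of Proposition 2(b):** Apply Lemma 4 to $G=J$. By (3.2), $\int\operatorname{Lip}(J_t)^2\lesssim\Lambda^2\log(2n)$. Cauchy–Schwarz and Lemma 3 give $\mathcal N\lesssim H_0^2+H_0\Lambda\sqrt{K\log(2n)}$. ∎

We measure the change of $J$ between consecutive scales by

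$$\Theta(t)=\mathrm E_x\Big[f_t(x)\sum_yP_t(x,y)\,|J_t(x)-J_{2t}(y)|^2\Big],\qquad\vartheta(t)=\sqrt{\Theta(t)}+(1-e^{-4t})H_0.$$

**Lemma 5.** *[Consecutive scales]* $\;\int\sqrt R\,\vartheta\lesssim\sqrt K\,(\mathcal N+H_0^2+\Lambda^2K)^{1/2}$.

**Proof:** Fix $t>0$. For $t\le s\le2t$, put $G=J_s-J_{4t-s}$ and

$$\begin{aligned}
Q(s)&=\mathrm E_x\Big[f_s(x)\sum_yP_{2t-s}(x,y)|J_s(x)-J_{2t}(y)|^2\Big]\\
&=\mathrm E[f_s|J_s|^2]-2\,\mathrm E[f_s\langle J_s,J_{4t-s}\rangle]+\mathrm E[f_{2t}|J_{2t}|^2].
\end{aligned}$$

Then $Q(t)=\Theta(t)$ and $Q(2t)=0$. By Jensen's inequality, $\mathrm E[f_s|G|^2]\le Q(s)$. From (3.1),

$$\frac d{ds}\mathrm E[f_s\langle J_s,J_{4t-s}\rangle]=-2\sum_k\mathrm E[D_kf_s\langle D_kJ_s,J_{4t-s}\rangle].$$

Combine this with (3.5) and (3.3), evaluating $\psi$ and $q_k$ at time $s$:

$$\begin{aligned}
-Q'(s)&=2N(s)+4\sum_k\mathrm E[D_kf_s\langle D_kJ_s,\mathrm E_kG\rangle]\\
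&=2N(s)+8\sum_k\mathrm E[\psi D_k\psi\langle D_kJ_s,G\rangle]-8\sum_k\mathrm E[q_k\langle D_kJ_s,D_kG\rangle].
\end{aligned}$$

By (3.2), the middle term is at most $8\Lambda\sqrt{I(s)Q(s)/(2t)}$. Since $-\langle a,a-b\rangle\le|b|^2/4$ and $q_k\le\frac12\mathrm E_kf_s$, the last term, including its sign, is at most $\mathrm E[f_s|DJ_{4t-s}|^2]\le N(2t)$.

With $Q^*=\max_{[t,2t]}Q$, integration gives

$$Q^*\le2\int_t^{2t}N+tN(2t)+8\Lambda\Big(\frac{Q^*}2\int_t^{2t}I\Big)^{1/2}.$$

Therefore $\Theta(t)\lesssim\int_t^{2t}(N+\Lambda^2I)+tN(2t)$, and so $\int\Theta(t)\,dt/t\lesssim\mathcal N+\Lambda^2K$. It follows that

$$\int\frac{\vartheta^2}{e^{2t}-1}\lesssim\mathcal N+H_0^2+\Lambda^2K.$$

Cauchy–Schwarz and the last bound of Lemma 3 finish the proof. ∎

We will use the following dilation identity twice. Let $M_t$ be a matrix field that is bounded and continuous in $t$. Since $D^2f_{2t}=e^{-2t}P_tD^2f_t$, the substitution $t\mapsto2t$ gives

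$$\int\mathrm E\langle D^2f_t,M_t\rangle=2\int\mathrm E\langle D^2f_t,\,M_t-e^{-2t}P_tM_{2t}\rangle.\tag{3.6}$$

**Proof of Proposition 1:** Since $D_iF_i=0$, we have $\mathrm E[fS]=\mathrm E\langle Df,F\rangle$. Insert $F=\mathrm EF+2\int LP_{2t}F$ and use (3.1) and (3.6):

$$\mathrm E[fS]-\langle\mathrm EDf,\mathrm EF\rangle=2\int\mathrm E\langle D^2f_t,J_t\rangle=4\int\mathrm E\langle D^2f_t,A_t\rangle,$$

where $A_t=J_t-e^{-2t}P_tJ_{2t}$. The entropy inequality and $\mathrm Ee^{\langle u,x\rangle}\le e^{|u|^2/2}$ give $|\mathrm EDf|=|\mathrm E[fx]|\le\sqrt{2K}$.

The matrix $A_t$ has zero diagonal, $\|A_t\|_{\rm op}\le2\Lambda$ and $\mathrm E[f_t|A_t|^2]\le\vartheta^2$. Its $(j,k)$ entry does not depend on $x_j$ or $x_k$, so only the first term of (3.4) survives. Hence

$$|\mathrm E\langle D^2f_t,A_t\rangle|\le2\sqrt R\,\vartheta+8\Lambda I.$$

Lemmas 3 and 5 complete the proof. ∎

### 3.3. The dimension-free energy estimate

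It remains to prove Proposition 2(a). We will express $\mathcal N$ through the Gram matrix of the columns of $J_t$ and apply (3.6) again. The entries of this matrix do depend on $x_j$ and $x_k$, so we first control the additional terms in (3.4). Put

$$\Sigma=H^2+\Lambda^2K,\qquad U_t=P_tF,\qquad\omega_j=|D_jU_t|^2,\qquad\bar\omega_j=e^{-2t}P_t|D_jU_{2t}|^2,$$

$$\pi(t)=\sum_j\mathrm E\Big[q_j\big(|DD_jU_t|^2+P_t|DD_jU_{2t}|^2\big)\Big].$$

**Lemma 6.** *[Discreteness corrections] We have*

$$\int\pi\lesssim\Sigma,\qquad\Big|\int\sum_j\mathrm E[q_jL\omega_j]\Big|+\Big|\int\sum_j\mathrm E[q_jL\bar\omega_j]\Big|\lesssim\Sigma.$$

**Proof:** By homogeneity, take $\Lambda=1$. Lemma 2(a) gives

$$|DD_jU_t|^2\le|DP_tD_jF|^2\le c_j^2/(2t).$$

So the times $t\ge c_j^2$ contribute at most $\int I_j$ to the $j$th term of $\int\pi$. For the remaining times, use $q_j\le\frac12\mathrm E_jf_t$ and the symmetry of $P_t$. The first assertion then reduces to

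$$\sum_j\int_0^{2c_j^2}\mathrm E[f_t|DP_tD_jF|^2]\,dt\lesssim H^2+K.\tag{3.7}$$

For $h\in\{1,\frac12,\frac14,\dots\}$, put

$$\mathcal A=\{j:h/2<c_j\le h\},\qquad a_h=h\sqrt{|\mathcal A|},\qquad K_h=\int_0^{2h^2}(t/h^2)^{1/4}I(t)\,dt.$$

Then $\sum_ha_h^2\le4H^2$. Summing a geometric series gives $\sum_hK_h\lesssim K$.

Fix $h$. Write $D_{\mathcal A}=(D_j)_{j\in\mathcal A}$, $T^{\mathcal A}_s=T_{s\mathbf 1_{\mathcal A}}$ and $s_l=4^{-l}h^2$. Decompose $D_{\mathcal A}F=\sum_{l\ge0}G_l$, where

$$G_0=D_{\mathcal A}T^{\mathcal A}_{s_0}F,\qquad G_l=D_{\mathcal A}T^{\mathcal A}_{s_l}\big(F-T^{\mathcal A}_{3s_l}F\big)\quad(l\ge1).$$

Clearly $|G_0|\le a_h$. Since $|\sum_{j\in\mathcal A}x_jD_jF|\le\sqrt{|\mathcal A|}$, we have $|F-T_s^{\mathcal A}F|\le s\sqrt{|\mathcal A|}$. Lemma 2(a) then gives $|G_l|\le3\cdot2^{-l}a_h$.

For a unit vector $u$, there is a vector $u'$ with $|u'|\le1$ such that

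$$D_uP_tD_{\mathcal A}T_s^{\mathcal A}F=D_{\mathcal A}P_tT_s^{\mathcal A}D_{u'}F.$$

By Lemma 2(a), the right side has norm at most $(2t+2s)^{-1/2}\le\frac12(ts)^{-1/4}$. Hence $\operatorname{Lip}(P_tG_l)\le(ts_l)^{-1/4}$. Lemma 4 and Cauchy–Schwarz now give

$$\begin{aligned}
\int_0^{2h^2}\mathrm E[f_t|DP_tG_l|^2]\,dt&\lesssim4^{-l}a_h^2+2^{-l/2}a_h\int_0^{2h^2}(th^2)^{-1/4}\sqrt I\,dt\\
&\lesssim4^{-l}a_h^2+2^{-l/2}a_h\sqrt{K_h}\lesssim2^{-l/2}(a_h^2+K_h).
\end{aligned}$$

Sum over $l$ by Minkowski's inequality, and then sum over $h$. This proves (3.7).

For the second assertion, (3.1) gives

$$\begin{aligned}
\partial_t\omega_j&=-L\omega_j-2\omega_j-2|DD_jU_t|^2,\\
\partial_t\bar\omega_j&=-3L\bar\omega_j-6\bar\omega_j-4e^{-2t}P_t|DD_jU_{2t}|^2.
\end{aligned}$$

Both equations have the form $\partial_t\omega=-\nu L\omega-\rho$, with $\nu\in\{1,3\}$, $\rho\ge0$ and $0\le\omega\le c_j^2\le1$. Differentiating $\mathrm E[q_j\omega]$ and integrating in time, we obtain

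$$(1+\nu)\int\mathrm E[q_jL\omega]=\mathrm E[q_j\omega]\big|_{t=0}-\int\mathrm E[\varepsilon_j\omega]-\int\mathrm E[q_j\rho].$$

By Lemma 3, the first two terms on the right each have absolute value at most $c_j^2/2$. The sum over $j$ of the last integral is at most $C\int(\pi+I)\lesssim\Sigma$. ∎

Define the Gram matrix $\Gamma_t=(\langle D_jU_t,D_kU_t\rangle)_{j,k}=e^{-2t}J_t^\top J_t$, and put $z(t)=\mathrm E\langle D^2f_t,\Gamma_t\rangle$.

**Lemma 7.** *[The Gram matrix term]* $\;\big|\int z\big|\lesssim\Sigma+\sqrt{\Sigma\mathcal N}$.

**Proof:** By (3.6), $\int z=2\int\mathrm E\langle D^2f_t,W\rangle$, where $W=\Gamma_t-e^{-2t}P_t\Gamma_{2t}$. This is a difference of two positive semidefinite matrices of norm at most $\Lambda^2$. Its off-diagonal part therefore has operator norm at most $2\Lambda^2$.

For matrices of operator norm at most $\Lambda$, we have $|A^\top A-B^\top B|\le2\Lambda|A-B|$ and $|A^\top A|\le\Lambda|A|$. Consequently,

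$$\mathrm E[f_t|W|^2]\le4\Lambda^2\vartheta^2.\tag{3.8}$$

The diagonal entries are $W_{jj}=\omega_j-\bar\omega_j$. Since $|D_jU_t|\le c_j$ and $\operatorname{Lip}(D_jU_t)\le\Lambda$, Lemma 2(b) gives $|DW_{jj}|\le20\Lambda c_j$.

For $j\ne k$, we have $D_jU_t=U_t^j+x_kU_t^{jk}$ and $D_kU_t=U_t^k+x_jU_t^{jk}$. Expanding their inner product, and using (3.1) for the term with $P_t$, we find

$$(W_{jk})^j=\tfrac12D_kW_{jj},\qquad(W_{jk})^{jk}=|D_jD_kU_t|^2-e^{-4t}P_t|D_jD_kU_{2t}|^2.$$

Apply (3.4) with $h=W_{jk}$ and sum over ordered pairs:

$$\begin{aligned}
\mathrm E\langle D^2f_t,W\rangle={}&\sum_{j\ne k}\mathrm E\big[(2\psi\gamma_{jk}+4D_j\psi D_k\psi)W_{jk}\big]-2\sum_{j\ne k}\mathrm E[\gamma_{jk}\psi^jD_kW_{jj}]\\
&-2\sum_j\mathrm E[q_jLW_{jj}]-\sum_{j\ne k}\mathrm E\big[\big(2\gamma_{jk}\psi^{jk}+4(\psi^{jk})^2\big)(W_{jk})^{jk}\big].
\end{aligned}$$

We estimate the time integrals of these four sums.

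By (3.8), the first sum has absolute value at most $4\Lambda\sqrt R\,\vartheta+8\Lambda^2I$. By Lemmas 3 and 5, its integral is $O(\Sigma+\sqrt{\Sigma\mathcal N})$.

For the second sum, note that $(\psi^j)^2+(\psi^{jk})^2=\mathrm E_kq_j$ and that $D_kW_{jj}$ does not depend on $x_k$. Thus

$$\sum_{k\ne j}\mathrm E|\gamma_{jk}\psi^jD_kW_{jj}|\le\sqrt{R_j}\,\big(\mathrm E[q_j|DW_{jj}|^2]\big)^{1/2}\le20\Lambda c_j\sqrt{R_jI_j}.$$

Since $\int R_j\le1$, the total contribution is at most $C\Lambda\sum_jc_j(\int I_j)^{1/2}\lesssim\Lambda H\sqrt K\le\Sigma$.

The integral of the third sum is $O(\Sigma)$ by Lemma 6.

For the fourth sum, positivity of $\psi$ gives $|\psi^k|\le\psi^0$, so $|\gamma_{jk}|\le|\psi^{jk}|+|\psi^j|$. Therefore $|2\gamma_{jk}\psi^{jk}+4(\psi^{jk})^2|\le7\,\mathrm E_kq_j$. The sum has absolute value at most $7\pi(t)$, and Lemma 6 applies again. ∎

**Proof of Proposition 2(a):** Put

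$$\Phi(t)=\mathrm E[f_t|DU_t|^2],\qquad B(t)=\mathrm E[f_t|LU_t|^2],\qquad X(t)=\sum_k\mathrm E[D_kf_t\langle D_kU_t,LU_t\rangle].$$

Expand $f$ and $F$ in the Walsh basis. For $\mathcal A,\mathcal A'\subset\{1,\dots,n\}$, let

$$m=|\mathcal A\setminus\mathcal A'|,\qquad m'=|\mathcal A'\setminus\mathcal A|,\qquad r=|\mathcal A\cap\mathcal A'|.$$

Each quantity in the table below equals

$$\sum_{\mathcal A,\mathcal A'}\sigma(m,m',r)\,e^{-2t(m+m'+r)}\hat f(\mathcal A\triangle\mathcal A')\,\langle\hat F(\mathcal A),\hat F(\mathcal A')\rangle,$$

with the indicated multiplier $\sigma$. The multiplier of $X$ has been symmetrized in $\mathcal A,\mathcal A'$.

| Quantity | Multiplier $\sigma$ |
|---|---|
| $\Phi$ | $r$ |
| $-\Phi'/2$ | $r(m+m'+r)$ |
| $e^{-2t}N$ | $r(r-1)$ |
| $B$ | $(m+r)(m'+r)$ |
| $X$ | $mm'+r(m+m')/2$ |
| $z$ | $mm'$ |

Comparing multipliers gives two exact identities:

$$B=-\tfrac12\Phi'+z,\qquad e^{-2t}N+\Phi=-\tfrac12\Phi'-2X+2z.\tag{3.9}$$

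Write $\Sigma_1=\Sigma+\sqrt{\Sigma\mathcal N}$. Since $\Phi(0)\le H^2$, the first identity and Lemma 7 give $\int B\lesssim\Sigma_1$.

Next insert $D_kf_t=2\psi D_k\psi-2x_kq_k$ into $X$. Using $D_kL=(L+1)D_k$ and (3.1), we get

$$X=2\,\mathrm E\Big\langle\sum_kD_k\psi\,D_kU_t,\ \psi LU_t\Big\rangle-\sum_k\mathrm E\big[q_k\big(L\omega_k+2\omega_k+2|DD_kU_t|^2\big)\big].$$

The first term has absolute value at most $2\Lambda\sqrt{IB}\le\Lambda^2I+B$. The integral of the second is $O(\Sigma)$, by Lemma 6 and $\omega_k\le\Lambda^2$. Hence $|\int X|\lesssim\Sigma_1$.

The second identity in (3.9) now gives $\int e^{-2t}N\lesssim\Sigma_1$. For $t\ge1$, we use instead the bound $N(t)\le H^2/(e^{2t}-1)$ from Lemma 2(a). Altogether,

$$\mathcal N\lesssim\Sigma+\sqrt{\Sigma\mathcal N}.$$

Since $\mathcal N$ is finite, it follows that $\mathcal N\lesssim\Sigma$. ∎

## 4. Conclusions

For bounded independent noise, the Hanson–Wright inequality remains valid for nonlinear leave-one-out weights, with the finite-difference matrix in place of the coefficient matrix. The bound is dimension-free, uses cancellation between interactions, and needs no supremum over a parameter set. Its moment version holds for arbitrary independent data and contains the logarithm-free stability bound.

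Two questions are left open. We do not know whether the factor $\sqrt{\log(2n)}$ is needed when the column bounds are replaced by a pointwise Hilbert–Schmidt bound. For unbounded sub-Gaussian noise, Theorem 2 applies with random parameters, but we have not derived an analogue of (2.1) involving only the sub-Gaussian norms.

## References

1. R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, *Probab. Theory Related Fields*, **162** (2015), 531–586.
2. P. C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.*, **49** (2021), 1864–1903.
3. S. G. Bobkov, F. Götze, H. Sambale, Higher order concentration of measure, *Commun. Contemp. Math.*, **21** (2019), 1850043.
4. S. Boucheron, O. Bousquet, G. Lugosi, P. Massart, Moment inequalities for functions of independent random variables, *Ann. Probab.*, **33** (2005), 514–560.
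5. O. Bousquet, Y. Klochkov, N. Zhivotovskiy, Sharper bounds for uniformly stable algorithms, *Conference on Learning Theory*, 2020. arXiv:1910.07833.
6. P. Caputo, P. Dai Pra, G. Posta, Convex entropy decay via the Bochner–Bakry–Emery approach, *Ann. Inst. Henri Poincaré Probab. Stat.*, **45** (2009), 734–753.
7. F. Chen, S. Chewi, J. Lu, M. S. Zhang, Sharp Gaussian divergence and Bernstein–Markov inequalities, arXiv:2609.32851.
8. V. Feldman, J. Vondrák, High probability generalization bounds for uniformly stable algorithms with nearly optimal rate, *Conference on Learning Theory*, 2019.
9. D. L. Hanson, F. T. Wright, A bound on tail probabilities for quadratic forms in independent random variables, *Ann. Math. Statist.*, **42** (1971), 1079–1083.
10. P. Ivanisvili, R. van Handel, A. Volberg, Rademacher type and Enflo type coincide, *Ann. of Math.*, **192** (2020), 665–678.
11. S. Mendelson, Upper bounds on product and multiplier empirical processes, *Stoch. Proc. Appl.*, **126** (2016), 3652–3680.
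12. T. Nguyen-Cung, B. T. Nguyen, Logarithmic-free moment and generalization bounds for uniformly stable algorithms, arXiv:2608.09870.
13. T. Nguyen-Cung, B. T. Nguyen, Algorithmic stability I: Concentration in Hilbert space, arXiv:2611.39677.
14. R. Ramer, On nonlinear transformations of Gaussian measures, *J. Funct. Anal.*, **15** (1974), 166–187.
15. M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.*, **18** (2013), no. 82.
16. A. S. Üstünel, M. Zakai, *Transformation of measure on Wiener space*, Berlin: Springer, 2000.
17. H. Zhang, H. Huang, Concentration for multiplier empirical processes with dependent weights, *AIMS Mathematics*, **8** (2023), 28738–28752.
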